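# Minimax Limits of Adaptive Subspace Detection in Partially-Homogeneous Noise: A Staircase of SNR Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic signal lies in an unknown $r$-dimensional subspace of $\mathbb C^N$. It is observed in $K_P$ snapshots of Gaussian noise whose covariance matrix equals that of a secondary channel up to an unknown scale. We determine how strong the signal must be for detection to be guaranteed when all dimensions grow in proportion to $n=\min(N,K_P)$. The critical signal-to-noise ratio (SNR) per entry is of order $n^{-1/(2m)}$, where the integer $m$ increases by one each time $r/n$ crosses one of infinitely many explicit thresholds. For square data these are $1/2,2/3,3/4,\dots$ The exponent holds for arbitrary detectors. For invariant detectors we obtain the limiting minimax receiver operating characteristic (ROC) exactly. Gaussian signals show no such deterioration. The first threshold is also visible in finite samples: if $r>(NK_P+1)/(N+K_P)$, some signals make the generalized likelihood ratio test (GLRT) fire less often than noise alone does.

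## I. Introduction

Adaptive detection with secondary data goes back to Kelly [1]. An unknown scale between the primary and secondary channels leads to the adaptive coherence estimator [2], [3] and to its extension to range-spread targets [4]. Orlando, Ricci, and Scharf [5] derived GLRTs for deterministic (first-order) and Gaussian (second-order) signals, in subspaces that are known or known only by their dimension. These detectors were simulated in [6] for $N=16$ and $r=2$.

For a first-order signal with unknown subspace and unknown scale, the GLRT of [5] requires $r<\min(N,K_P)-NK_P/K$, because a fitted signal of larger rank absorbs the noise. We ask about the reverse confusion: *how much energy can a signal of rank $r$ carry and still pass for a change of noise level?*

The closest earlier work is that of Carpentier and Verzelen [7] on sparse vectors in white noise of unknown level. They found the detection rate when the fraction of nonzero entries stays below $1/3$, and showed by moment matching that it worsens for denser vectors. We borrow their idea of hiding a signal in the noise level by matching moments. For matrices, power envelopes are known for signals of fixed rank [8], [9], and locally optimal tests are known for second-order models [10]. Moments of the singular values are estimated in [11] at known noise level. To our knowledge, neither the sequence of exponents nor the ROC obtained here has appeared before.

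Our statistics are the rectangular free cumulants of [12], estimated by free deconvolution as in [13]. The extremal signals come from a Chebyshev–Markov moment problem [14]. The converse uses a reduction to hook partitions that is familiar from [15].

### A. A preview of the paper

- Section III gives the minimax ROC, a detector that approaches it, and least favorable signals.
- Section IV-A shows that the higher steps of the staircase disappear if the scale is known or the signal is Gaussian.
- Section IV-B gives the rank at which the GLRT of [5] becomes biased against weak signals.

### B. Notation

The symbols $\dagger$, $\|\cdot\|$, and $\|\cdot\|_F$ denote conjugate transpose, spectral norm, and Frobenius norm. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The standard normal tail is $Q$, the Chebyshev polynomials are $T_l$, and $\Rightarrow$ is convergence in law. Detection and false alarm probabilities are $P_d$ and $P_{fa}$. Constants $C$ do not depend on $n$.

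## II. A Minimax Problem in Adaptive Subspace Detection

### A. The first-order model

The measurements are
$$
Z_P=HX+R^{1/2}G\in\mathbb C^{N\times K_P},\qquad Z_S=(\gamma R)^{1/2}G_S\in\mathbb C^{N\times K_S},
$$
with $G,G_S$ independent standard Gaussian matrices. The parameters $H\in\mathbb C^{N\times r}$, $X$, $R\succ0$, and $\gamma>0$ are unknown, and $X=0$ under $H_0$. Put
$$
K=K_P+K_S,\quad n=\min(N,K_P),\quad p=\max(N,K_P),\quad c_n=\frac np,\quad b_n=\frac n{K_S-N}.
$$
Let $\theta_1\ge\dots\ge\theta_n$ be the squared singular values of $A/\sqrt p$, where $A=R^{-1/2}HX$. At most $r$ of them are nonzero. The SNR per entry is
$$
\varepsilon=\frac{\|A\|_F^2}{NK_P}=\frac1n\sum_i\theta_i .
$$

A detector has level $\alpha\in(0,1)$ if $P_{fa}\le\alpha$ for all $R,\gamma$. It is *invariant* if it is unchanged by $(Z_P,Z_S)\mapsto(MZ_P,aMZ_S)$ for all nonsingular $M$ and all $a>0$. Invariant detectors have a constant false alarm rate, and the GLRT is one of them.

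Except in Section IV-B, $n\to\infty$, and $N/K_P$, $N/K_S$, and $r/n$ converge to limits in $(0,\infty)$, $[0,1)$, and $(0,1)$, respectively. We write
$$
c=\lim c_n,\quad b=\lim b_n,\quad \rho=\lim\frac rn,\quad \chi=\lim\frac{\sqrt{K_S(K-N)}}K,\quad \tau=\sqrt{(1+b)(c+b)}.
$$
Using $n+p=N+K_P$ and $np=NK_P$, one finds
$$
(\tau^2-b^2)/\tau=\sqrt c/\chi. \tag{1}
$$

### B. Interpretations and important statistics

- $\sigma_1^2\ge\dots\ge\sigma_n^2$ are the nonzero eigenvalues of $(Z_SZ_S^\dagger)^{-1}Z_PZ_P^\dagger$. We set $\lambda_i=(K_S-N)\sigma_i^2/p$ and $\beta_i=\sigma_i^2/(1+\sigma_i^2)$.
- $W=(A+G)(A+G)^\dagger/p$ is the normalized primary sample covariance matrix after exact whitening.
- $\mu_n$ and $\mu$ are the Marchenko–Pastur laws with mean one and ratios $c_n$ and $c$.
- The *signal cumulants* $\kappa_j$ are defined from $M(z)=\sum_{j\ge1}z^j\,n^{-1}\sum_i\theta_i^j$ by the formal identity
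$$
\sum_{j\ge1}\kappa_jw^j=M(z),\qquad w=z(1+M)(1+c_nM). \tag{2}
$$
Thus $\kappa_1=\varepsilon$, and $\kappa_j$ is the $j$th moment plus a polynomial in the lower ones. The cumulants of $\mu_n$ are $1,0,0,\dots$
- The *sample cumulants* $\hat\kappa_j$ are defined from $\hat M(u)=\sum_{j\ge1}u^j\,n^{-1}\sum_i\lambda_i^j$ by
$$
\sum_{j\ge1}\hat\kappa_jw^j=\hat M(u),\qquad w=\frac{u(1+\hat M)(1+c_n\hat M)}{1-b_n\hat M}. \tag{3}
$$
Since $\hat\kappa_j$ is homogeneous of degree $j$ in the $\lambda_i$, the ratio $\hat\kappa_j/\hat\kappa_1^j$ is invariant.

### C. Recalled results

**(R1)** [16], [17]. Let $G'$ be standard Gaussian of size $n_1\times n_2$, with $n_1\le n_2$ both of order $n$. Its extreme singular values are $\sqrt{n_2}\pm\sqrt{n_1}+o_P(\sqrt n)$. Each moment of $\|G'\|/\sqrt n$ is $O(1)$. If $\limsup n_1/n_2<1$, so is each moment of $n\|(G'G'^\dagger)^{-1}\|$.

**(R2)** [18], [19]. Assume $H_0$ and $\gamma=1$. For each list $x_1,\dots,x_n$ below, the empirical moments converge in probability to constants. Moreover, the sums $\sum_i2T_l((x_i-x_0)/(2\tau_0))$, $l\ge1$, centered at their means, converge jointly to independent $\mathcal N(0,l)$ variables.

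- For the nonzero eigenvalues of $W$, $x_0=1+c$ and $\tau_0=\sqrt c$.
- For the $\lambda_i$, when $b>0$, $x_0=1+c+2b$ and $\tau_0=\tau$.
- For the $K\beta_i/p$, when $b>0$, $x_0$ is the midpoint of the limiting support and $\tau_0=\chi\sqrt c$.

**(R3)** [20]. Take an $n$-dimensional complex Gaussian sample covariance matrix with $K$ samples, where $\lim n/K>0$. Suppose the population eigenvalues are bounded and their empirical moments $e_1,e_2,\dots$ converge. For a real polynomial $q$, the sum of $q$ over the sample eigenvalues, minus $n\int q\,d\Gamma_n$, tends to a centered normal law that depends only on $q$ and these limits. Here $\Gamma_n$ is the generalized Marchenko–Pastur law. Its $l$th moment is $e_l$ plus a polynomial in $e_1,\dots,e_{l-1}$ and $n/K$.

## III. First-Order Signals, Unknown $\gamma$: Derivations

Define $0=\rho_0<\rho_1<\cdots\uparrow1$ by
$$
\rho_m=1-\frac1{1+c^{-1}+\dots+c^{-m}} .
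$$
Suppose that $\rho_{m-1}<\rho<\rho_m$, and put
$$
k=2m,\qquad \Delta=\frac{(1-\rho_{m-1})(\rho_m-\rho)}{(1-\rho_m)(\rho-\rho_{m-1})},\qquad d(s)=\frac{\Delta s^{k}}{\sqrt k}.
$$

**Theorem 1.** *Fix $s>0$. Let $\pi_n$ be the supremum, over detectors of level $\alpha$, of the infimum of $P_d$ over all $H,X,R,\gamma$ with $\varepsilon\ge s\,n^{-1/(2m)}$. Let $\pi_n^{\rm inv}$ be the same supremum over invariant detectors. Then*
$$
\lim\pi_n^{\rm inv}=Q\big(Q^{-1}(\alpha)-d(\chi s)\big), \tag{4}
$$
$$
\limsup\pi_n\le Q\big(Q^{-1}(\alpha)-d(s)\big). \tag{5}
$$
*The bound (5) holds even for detectors that are given $\gamma R$.*

Both expressions increase from $\alpha$ to $1$ with $s$. The critical total SNR $\|A\|_F^2$ is therefore of order $n^{2-1/(2m)}$, with or without invariance. For $N=K_P$ this gives:

| $\rho$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $\cdots$ |
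|---|---|---|---|---|
| critical total SNR | $n^{3/2}$ | $n^{7/4}$ | $n^{11/6}$ | $\cdots$ |

On every step, estimating the covariance matrix costs invariant detectors the same SNR factor $\chi$. If $K_S/N\to\infty$, then $\chi=1$, and (4) is the minimax ROC among all detectors. The rest of this section proves the theorem.

### A. The least favorable spectrum

Define the linear functional $\mathcal L(f)=\int f\,d\mu-(1-\rho)f(0)$.

**Lemma 1.** *There are $m$ distinct positive nodes and $m$ positive weights whose quadrature rule reproduces $\mathcal L$ on polynomials of degree less than $k$. The monic polynomial $P$ of degree $m$ vanishing at the nodes satisfies*
$$
(1-\rho)P(0)^2-\int P^2d\mu=c^m\Delta. \tag{6}
$$
*After a mass $1-\rho$ is added at zero, the rule matches the moments of $\mu$ of order less than $k$ and exceeds the $k$th by $c^m\Delta$.*

*Proof.* The monic orthogonal polynomials of $\mu$ satisfy $P_0=1$, $P_1=x-1$, and $P_{j+1}=(x-1-c)P_j-cP_{j-1}$. Hence $\int P_j^2d\mu=c^j$ and $P_j(0)=(-1)^j$.

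In the orthonormal basis, the Gram matrix of $\mathcal L$ on polynomials of degree at most $j$ is the identity minus a positive matrix of rank one. Its determinant is
$$
1-(1-\rho)\sum_{i=0}^jc^{-i}=\frac{\rho-\rho_j}{1-\rho_j}.
$$
It is therefore positive definite for $j=m-1$. So $\mathcal L$ has an $m$-point Gauss rule with distinct real nodes $z_i$ and positive weights $w_i$. If $l_i$ are the Lagrange polynomials of the nodes, then $w_iz_i=\mathcal L(xl_i^2)=\int xl_i^2\,d\mu>0$, so the nodes are positive.

The polynomial $P$ is $\mathcal L$-orthogonal to those of lower degree. Thus $\mathcal L(P^2)/c^m$ is the ratio of the determinants for $j=m$ and $j=m-1$, which is $-\Delta$. This is (6). The last assertion follows by integrating the monic polynomial $P^2$ against both measures. ∎

### B. A detector

The sample cumulants estimate the signal cumulants with the following accuracy.

**Theorem 2.** *Let $b>0$, $\gamma=1$, and $\theta_1=O(1)$. Then $\hat\kappa_j=\kappa_j+\delta_{j1}+O_P(1/n)$. If also $\varepsilon\to0$, then for every real polynomial $\psi(\theta)=\sum_{j\ge1}\psi_j\theta^j$,*
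$$
n\sum_j\psi_j(\hat\kappa_j-\kappa_j-\delta_{j1})\Rightarrow\mathcal N(0,v(\psi)),\qquad v(\psi)=\frac1\pi\iint_{|\theta-b|<\tau}|\psi'(\theta)|^2,
$$
*where the integral is with respect to area in $\mathbb C$. The same statements hold with $b_n$ and $b$ replaced by zero if the $\lambda_i$ are replaced by the nonzero eigenvalues of $W$.*

*Proof.* See Appendix A. ∎

To attain (4) we may assume $b>0$. Otherwise we keep only $BN$ secondary vectors, for a fixed integer $B$, and afterwards let $B\to\infty$, so that the corresponding $\chi$ tends to one.

Fix $\alpha'<\alpha$ and a real polynomial $g$ with $g(0)=0$ and $g'(0)=1$. Write $\psi=g^k=\sum_{j=k}^J\psi_j\theta^j$. The detector decides $H_1$ if at least one of the following holds:
$$
\text{(i) }\ \lambda_1>C_*\lambda_{r+1},\qquad
\text{(ii) }\max_{2\le j\le J}\frac{n|\hat\kappa_j|}{\hat\kappa_1^j}>\log n,\qquad
\text{(iii) }\ n\sum_{j=k}^J\psi_j\frac{\hat\kappa_j}{\hat\kappa_1^j}>\sqrt{v(\psi)}\,Q^{-1}(\alpha').
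$$
It is invariant, so we may take $\gamma=1$.

The $(r+1)$th singular value of $G$ is at least the smallest singular value of an $(r+1)\times p$ submatrix of $G$ or $G^\dagger$. By (R1), we can therefore choose the constant $C_*$ so that (i) has vanishing probability under $H_0$. Theorem 2 then gives $P_{fa}\to\alpha'$, and the level is eventually $\alpha$.

Consider any sequence of signals with $\varepsilon\ge sn^{-1/k}$. After passing to a subsequence, one of three cases holds.

*Case 1: $\theta_1\to\infty$.* Then $\lambda_1\to\infty$ in probability. Since $A$ has rank at most $r$, the eigenvalue $\lambda_{r+1}$ is bounded by the value of $\lambda_1$ for noise alone, which is $O_P(1)$. Thus (i) holds with probability tending to one.

*Case 2: $\theta_1=O(1)$ and $\max_{2\le j\le J}n|\kappa_j|/\log n\to\infty$.* By Theorem 2, (ii) holds with probability tending to one.

*Case 3: $\theta_1=O(1)$ and $\kappa_j=O(\log n/n)$ for $2\le j\le J$.* For $j\ge2$, the $j$th moment of the $\theta_i$ equals $\varepsilon^j\int x^jd\mu_n+\kappa_j$ plus products of two or more cumulants, at least one of which has index at least $2$. Consequently, for polynomials $f=\sum_{j\le J}f_j\theta^j$ with bounded coefficients,
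$$
\frac1n\sum_if(\theta_i)=\int f(\varepsilon x)\,d\mu_n(x)+\sum_{j\ge2}f_j\kappa_j+O\Big(\frac{\varepsilon\log n}n\Big). \tag{7}
$$
If $f\ge0$, the left side is at least $(1-r/n)f(0)$.

First take $f(\theta)=\varepsilon^kP(\theta/\varepsilon)^2$. Equations (6) and (7) give $\varepsilon^k=O(\log n/n)$, so $\varepsilon\log n\to0$. Next take $f(\theta)=\varepsilon^kP(g(\theta)/\varepsilon)^2$. Then $f_j=\psi_j+O(\varepsilon)$, and $g(\varepsilon x)/\varepsilon\to x$ uniformly on bounded sets. This time (6) and (7) give
$$
n\sum_j\psi_j\kappa_j\ge n\varepsilon^k\big(c^m\Delta-o(1)\big)-o(1)\ge c^m\Delta s^k-o(1).
$$
Since $\hat\kappa_1=1+o_P(1/\log n)$, the denominators in (iii) change the statistic by $o_P(1)$. Theorem 2 yields
$$
\liminf P_d\ge Q\Big(Q^{-1}(\alpha')-c^m\Delta s^k/\sqrt{v(g^k)}\Big). \tag{8}
$$

It remains to choose $g$. By (1), the function
$$
g_*(\theta)=\frac{\theta}{1+b\theta/(\tau^2-b^2)}
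$$
maps the disc $|\theta-b|<\tau$ conformally onto the disc of radius $\sqrt c/\chi$ centered at zero. Hence $v(g_*^k)=k(\sqrt c/\chi)^{2k}$. The Taylor polynomials $q$ of $g_*(\theta)/\theta$ about $b$ converge on a larger disc. Taking $g=\theta q(\theta)/q(0)$ therefore brings $v(g^k)$ arbitrarily close to $v(g_*^k)$. Letting $\alpha'\uparrow\alpha$ in (8) proves the lower bound in (4).

### C. The converse for arbitrary detectors

The next theorem shows that matching finitely many moments hides a signal from every statistic.

**Theorem 3.** *Let $x_1,\dots,x_n\in[0,C]$ and $t>0$ satisfy $nt^k=O(1)$ and*
$$
t^l\Big(\sum_ix_i^l-n\int x^ld\mu_n\Big)\to y_l,\qquad 1\le l\le k. \tag{9}
$$
*Let $A_0\in\mathbb C^{N\times K_P}$ have squared singular values $px_i$, and let $U,V$ be Haar unitary matrices, independent of each other and of $G$. The likelihood ratio $L$ of $\sqrt t\,UA_0V+\sqrt{1-t}\,G$ with respect to $G$ satisfies*
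$$
E_0L^2\to e^D,\qquad D=\sum_{l=1}^k\frac{y_l^2}{lc^l}.
$$

*Proof.* See Appendix B. ∎

Fix $s'>s$ and real numbers $y_1,\dots,y_{k-1}$, and put $t=s'n^{-1/k}$. Define
$$
\mathcal L_n(1)=\frac rn,\qquad \mathcal L_n(x^l)=\int x^ld\mu_n+\frac{y_l}{nt^l}\quad(1\le l<k).
$$
These moments converge to those of $\mathcal L$. The Gauss rule of $\mathcal L_n$ therefore exists for large $n$ and converges to the rule of Lemma 1. Round $n$ times its weights to integers with sum $r$, repeat each node accordingly, and add $n-r$ zeros. Rounding changes each power sum by $O(1)$. The resulting $x_i$ thus satisfy (9), with $y_k=c^m\Delta s'^k$.

Let $P_0$ be the null law with $R=I$ and $\gamma=1$. Let $P_1$ be the mixture of the alternatives
$$
HX=\sqrt t\,UA_0V,\qquad R=(1-t)I,\qquad\gamma=1/(1-t).
$$
These have rank $r$, and $\varepsilon\sim t$, so they are eventually admissible. Under both laws $\gamma R=I$, and hence $dP_1/dP_0=L$.

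Let $\tilde\kappa_l$ be the cumulants (2) of the nonzero eigenvalues of $Z_PZ_P^\dagger/p$, and put
$$
\xi=n\sum_{l=1}^k\frac{y_l}{lc^l}(\tilde\kappa_l-\delta_{l1}).
$$
The last part of Theorem 2 gives $\xi\Rightarrow\xi_\infty\sim\mathcal N(0,D)$ under $P_0$.

Under $P_1$ we have $Z_PZ_P^\dagger/p=(1-t)W$. By the same theorem, $n(\tilde\kappa_l-\delta_{l1})$ has the same limiting fluctuations, now about $nt^l(\kappa_l(x)-\delta_{l1})$, where $\kappa_l(x)$ are the cumulants of the $x_i$. This center tends to $y_l$ by (9), because a moment of order $i<l$ contributes only $O(t^{l-i})$. Hence $\xi\Rightarrow\mathcal N(D,D)$ under $P_1$.

For bounded continuous $f$, expand the square below and use $E_0[Lf(\xi)]=E_1f(\xi)$ together with Theorem 3:
$$
E_0\big(L-f(\xi)\big)^2\to E\big(e^{\xi_\infty-D/2}-f(\xi_\infty)\big)^2 .
$$
Taking $f$ to be truncations of the exponential shows that
$$
L=e^{\xi-D/2}+o_{P_0}(1). \tag{10}
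$$
Also, $L$ is uniformly integrable. By the Neyman–Pearson lemma, the limiting power of level-$\alpha$ tests against $P_1$ is at most $Q(Q^{-1}(\alpha)-\sqrt D)$. The choice $y_1=\dots=y_{k-1}=0$ gives $\sqrt D=d(s')$. Letting $s'\downarrow s$ proves (5).

### D. The converse for invariant detectors

If $b=0$, then $\chi=1$ and (5) suffices. Let $b>0$. We work under $P_0$ and choose $y_1,\dots,y_{k-1}$ differently.

With $Z=[Z_P\ Z_S]$, an invariant detector $\phi$ is a function of $Y=(ZZ^\dagger)^{-1/2}Z=[Y_P\ Y_S]$. The Wishart matrix $ZZ^\dagger$ is independent of $Y$. Given $Y$, the matrix $Z_P^\dagger Z_P=Y_P^\dagger(ZZ^\dagger)Y_P$ is therefore Wishart with $K$ degrees of freedom and covariance matrix $Y_P^\dagger Y_P$, whose nonzero eigenvalues are the $\beta_i$. So (R3) applies conditionally to the nonzero eigenvalues of $W$, with population eigenvalues $K\beta_i/p$.

By (14) in Appendix A, $\xi$ is, up to a constant and $o_P(1)$, the sum over these eigenvalues of
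$$
q(x)=\sum_{l=1}^k\frac{y_l}{lc^{l/2}}\,2T_l\Big(\frac{x-1-c}{2\sqrt c}\Big).
$$
Hence $\xi=\xi'+\xi''+o_P(1)$. Here $\xi'=n\int q\,d\Gamma_n+\text{const}$ is a function of $Y$, and the conditional law of $\xi''$ given $Y$ converges in probability to a fixed centered normal law.

Linearize $\xi'$ in the population moments, whose fluctuations are $O_P(1/n)$ by (R2). This gives
$$
\xi'=\sum_i\tilde q(K\beta_i/p)+\text{const}+o_P(1).
$$
By the last sentence of (R3), the map $q\mapsto\tilde q$ is triangular with unit diagonal on polynomials modulo constants. Thus $\tilde q$ has leading coefficient $y_k/(kc^k)$, and $y_1,\dots,y_{k-1}$ can be chosen to give its other nonconstant coefficients any values. We choose them so that, up to a constant,
$$
\tilde q(x)=\frac{y_k}{kc^k}(\chi\sqrt c)^k\,2T_k\Big(\frac{x-x_0}{2\chi\sqrt c}\Big).
$$
By (R2), $\xi'$ is then asymptotically normal with variance $y_k^2\chi^{2k}/(kc^k)=d(\chi s')^2$. Since $\xi\Rightarrow\mathcal N(0,D)$, the limiting mean of $\xi'$ is zero and the limiting variance of $\xi''$ is $D-d(\chi s')^2$.

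Pass to any subsequence along which $(\phi,\xi',\xi'')$ converges in law. In the limit, $\xi''$ is independent of $(\phi,\xi')$. By (10) and uniform integrability,
$$
E_1\phi\to E\big[\phi_\infty\, e^{\xi'_\infty-d(\chi s')^2/2}\big]\le Q\big(Q^{-1}(\alpha)-d(\chi s')\big),
$$
where the inequality is the Neyman–Pearson lemma. Letting $s'\downarrow s$ completes the proof of Theorem 1. ∎

## IV. Other Models and the GLRT

### A. Known $\gamma$, or second-order signals

In the second-order model of [5], $A=\Sigma^{1/2}G'$. Here $G'$ is standard Gaussian and independent of the noise, and $\Sigma\succeq0$ has rank at most $r$. The mean SNR per entry is $\bar\varepsilon=\operatorname{Tr}\Sigma/N$.

**Corollary 1.** *For every $\rho\in(0,1)$ there are detectors of level $\alpha$ with $P_d\to1$*

- *for all first-order signals with $n\varepsilon\to\infty$, if $\gamma$ is known;*
- *for all second-order signals with $\sqrt n\,\bar\varepsilon\to\infty$, even if $\gamma$ is unknown.*

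*Proof.* As before, we may assume $b>0$. Rule (i) handles $\theta_1\to\infty$ and $\|\Sigma\|\to\infty$, so assume these quantities are bounded. For known $\gamma=1$, compare $n(\hat\kappa_1-1)=n\varepsilon+O_P(1)$ with a large constant.

For second-order signals, $E\operatorname{Tr}(AA^\dagger)^2=K_P^2\operatorname{Tr}\Sigma^2+K_P(\operatorname{Tr}\Sigma)^2$. The moments of the $\theta_i$ have variance $O(n^{-2})$, by the argument of Appendix A. Therefore
$$
\kappa_2=\frac n{N^2}\Big(\operatorname{Tr}\Sigma^2-\frac{(\operatorname{Tr}\Sigma)^2}N\Big)+O_P(1/n)\ge\Big(\frac nr-\frac nN\Big)\bar\varepsilon^2+O_P(1/n).
$$
By Theorem 2, applied conditionally on $A$, the statistic $n\hat\kappa_2/\hat\kappa_1^2$ tends to infinity in probability. Under $H_0$ it is $O_P(1)$. ∎

For $\rho>\rho_1$, the Gaussian prior thus lowers the required SNR by a factor of order at least $n^{1/4}$.

### B. The GLRT in finite samples

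Fix $N,K_P\ge2$ and $K_S\ge N$. For $1\le r<n-NK_P/K$, the first-order GLRT of [5] with unknown subspace and scale (FO-US-PHE) rejects for large values of
$$
\Lambda=\min_{\gamma>0}\log\frac{\prod_{i=1}^n(1+\gamma\sigma_i^2)}{\gamma^{NK_P/K}}-\min_{\gamma>0}\log\frac{\prod_{i=r+1}^n(1+\gamma\sigma_i^2)}{\gamma^{NK_P/K}} .
$$

**Theorem 4.** *Let $\Omega=AA^\dagger$ and $r_*=(NK_P+1)/(N+K_P)$. Every detector $\phi$ that depends only on the ratios of the $\sigma_i^2$ satisfies, as $\Omega\to0$,*
$$
P_d-P_{fa}=C_\phi\Big(\operatorname{Tr}\Omega^2-\frac{(\operatorname{Tr}\Omega)^2}{r_*}\Big)+O\big((\operatorname{Tr}\Omega)^3\big).
$$
*For the GLRT, $C_\phi>0$ at every $P_{fa}\in(0,1)$.*

*Proof.* See Appendix C. ∎

If $r<r_*$, the GLRT has $P_d>P_{fa}$ for all sufficiently weak nonzero signals. If $r>r_*$, it has $P_d<P_{fa}$ for weak signals with $r$ equal singular values. For $N=K_P=16$ and $K_S=32$, this happens at $r=9$ and $r=10$. In the limit of Section III, $r_*/n\to\rho_1$.

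## V. Conclusions

When the scale between the channels is unknown, a deterministic signal can conceal its energy by imitating the spectrum of the noise. Its rank limits the imitation to $2m-1$ moments, and the unavoidable excess in the next moment determines both the SNR exponent and the invariant minimax ROC.

Two points are not settled here: the behavior exactly at $\rho=\rho_m$, and whether non-invariant detectors can recover part of the constant factor $\chi$ when $K_S/N$ stays bounded.

## Appendix A. Proof of Theorem 2

Let $S=G_SG_S^\dagger$ and $F=(K_S-N)S^{-1}W$. The nonzero eigenvalues of $F$ are the $\lambda_i$. Put $m_{l,j}=n^{-1}\operatorname{Tr}(W^lF^j)$ for $l+j\ge1$.

*Variances.* The gradient of $nm_{l,j}$ with respect to $(G,G_S)$ is $n^{-1/2}$ times a finite sum, with bounded coefficients, of products of $(A+G)/\sqrt n$, $G_S/\sqrt n$, their adjoints, and $nS^{-1}$. By (R1), each product has Frobenius norm $O(\sqrt n)$ in $L^2$. The Gaussian Poincaré inequality gives
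$$
\operatorname{Var}m_{l,j}=O(n^{-2}). \tag{11}
$$
Let $m^0_{l,j}$ be the same quantity computed with the same noise and $A=0$. After telescoping, every product in the gradient of $n(m_{l,j}-m^0_{l,j})$ contains a factor $A/\sqrt n$, whose Frobenius norm is $O(\sqrt{n\varepsilon})$. Hence
$$
\operatorname{Var}(m_{l,j}-m^0_{l,j})=O(\varepsilon n^{-2}). \tag{12}
$$

*The effect of the primary noise.* Let $M_j$ be the moments in (2) for the matrix $A+\sqrt t\,G$, $0\le t\le1$, and put $M_0=1$. The complex Laplacian of $\operatorname{Tr}(ZZ^\dagger)^j$ is $j\sum_{a+a'=j-1}\operatorname{Tr}(ZZ^\dagger)^a\operatorname{Tr}(Z^\dagger Z)^{a'}$. Therefore
$$
\frac d{dt}EM_j=j\,E\Big[c_n\sum_{a+a'=j-1}M_aM_{a'}+(1-c_n)M_{j-1}\Big].
$$
The bound (11) holds uniformly in $t$, so the expectations of products factor up to $O(n^{-2})$.

With $\mathcal T(M)=(1+M)(1+c_nM)$, the factored system is $\partial_tM=z\,\partial_zw$, where $w=z\mathcal T(M)$. Write (2) as $M=\mathcal C(w)$. Differentiation gives
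$$
\partial_t\mathcal C=(1-z\mathcal T'\mathcal C')\,\partial_tM,\qquad(1-z\mathcal T'\mathcal C')\,\partial_zw=\mathcal T,
$$
so $\partial_t\mathcal C=w$. The cumulants of the sequence $(Em_{l,0})_l$ are thus $\kappa_j+\delta_{j1}+O(n^{-2})$.

*The effect of the secondary noise.* Integration by parts against the density $(\det S)^{K_S-N}e^{-\operatorname{Tr}S}$ gives the complex form of Haff's identity [21]:
$$
E\operatorname{Tr}B=(K_S-N)E\operatorname{Tr}(S^{-1}B)+E\sum_{a,a'}\frac{\partial B_{aa'}}{\partial S_{aa'}} .
$$
Take $B=W^{l+1}F^j$. Boundary terms vanish for large $n$. By (11), the expectations $Em_{l,j}$ satisfy, up to $O(n^{-2})$, the recursion
$$
m_{l+1,j}=m_{l,j+1}-b_n\sum_{i=1}^jm_{l,i}\,m_{0,j+1-i}\qquad(l,j\ge0).
$$
For an exact solution, put $\Phi_l=\sum_{j\ge1}m_{l,j}u^j$ and $z=u/(1-b_n\Phi_0)$. The recursion reads $\Phi_l=z(m_{l+1,0}+\Phi_{l+1})$, whence $\Phi_0=\sum_{l\ge1}m_{l,0}z^l$. This is the substitution that turns (2) into (3). Each coefficient involves finitely many polynomial operations on bounded quantities, so
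$$
\hat\kappa_j(Em_{0,1},\dots,Em_{0,j})=\kappa_j+\delta_{j1}+O(n^{-2}). \tag{13}
$$
Together with (11), this proves the first assertion.

*Fluctuations.* Let $\varepsilon\to0$. Then all $\kappa_j\to0$, and by (13) we may linearize (3) at $\hat M=w$, that is, at
$$
u(w)=\frac{w(1-bw)}{(1+w)(1+cw)} .
$$
A variation $\delta\hat M$ changes the cumulant series by $(wu'/u)\,\delta\hat M$. For a variation $\delta\nu$ of the spectral measure with zero total mass, this means
$$
\sum_j\frac{\delta\hat\kappa_j}jw^j=-\int\log\big(1-\lambda u(w)\big)\,\delta\nu(d\lambda).
$$
Substitute $\lambda=1+c+2b+2\tau x$ and $\zeta=\tau w/(1-bw)$. Then $1-\lambda u$ equals $1-2x\zeta+\zeta^2$ times a factor independent of $\lambda$, and
$$
-\log(1-2x\zeta+\zeta^2)=\sum_{l\ge1}2T_l(x)\zeta^l/l .
$$
Let $\Xi_l$ be the sum $\sum_i2T_l((\lambda_i-1-c-2b)/(2\tau))$ minus its mean. Comparing coefficients and using (11) and (13), we obtain
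$$
n(\hat\kappa_j-\kappa_j-\delta_{j1})=\sum_{l=1}^j\binom jlb^{j-l}\tau^l\,\Xi_l+o_P(1). \tag{14}
$$
By (12) and (R2), the $\Xi_l$ tend to independent $\mathcal N(0,l)$ variables. The limiting variance for $\psi$ is therefore
$$
\sum_{l\ge1}l\,\tau^{2l}\big(\psi^{(l)}(b)/l!\big)^2=v(\psi).
$$
For the eigenvalues of $W$, omit the secondary noise and put $b_n=b=0$. ∎

## Appendix B. Proof of Theorem 3

*Reduction to a determinant.* Let $\omega$ be the probability measure proportional to $x^{p-n}e^{-px}dx$ on $(0,\infty)$. Let $\ell_a$ be its orthonormal polynomials and $L_a$ their monic versions. Their Jacobi matrix has diagonal entries $(2a+p-n+1)/p$ and off-diagonal entries $\varrho_a=\sqrt{a(a+p-n)}/p$. Also $\ell_a=L_a/(\varrho_1\cdots\varrho_a)$.

For a partition $\nu$ with at most $n$ parts, put
$$
\ell_\nu(x)=\det[\ell_{\nu_i+n-i}(x_j)]\big/\det[\ell_{n-i}(x_j)] .
$$
By Andréief's identity, these symmetric polynomials are orthonormal for the law of the nonzero eigenvalues of $GG^\dagger/p$. Those with $|\nu|\le h$ span the symmetric polynomials of degree at most $h$.

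Averaging over left and right unitary rotations shows that the $\ell_\nu$ form a basis of the rotation-invariant functions in $L^2$. It also shows that $\ell_\nu$ is orthogonal to every polynomial of degree less than $2|\nu|$ in the entries of $G$ and their conjugates. Thus $\ell_\nu$ lies in the Hermite space of degree $2|\nu|$, and Mehler's formula gives $E_0[L\ell_\nu]=t^{|\nu|}\ell_\nu(x)$. The function $L$ is rotation invariant and, as an average of Mehler kernels, square integrable. Hence
$$
E_0L^2=\sum_\nu t^{2|\nu|}\ell_\nu(x)^2 .
$$

Let $\Pi(z)=\prod_i(z-x_i)$. Write the remainder of $\ell_a$ modulo $\Pi$ as $\sum_{a'<n}B_{aa'}\ell_{a'}$. The first $n$ rows of $B$ form the identity matrix. Up to sign, $\ell_\nu(x)$ is the minor of $B$ on the rows $\nu_i+n-i$. This is clear for distinct $x_i$ and extends by continuity.

For $i\ge0$ and $0\le j<n$, set
$$
a=n+i,\qquad a'=n-1-j,\qquad h=a-a',\qquad \mathsf E_{ij}=t^hB_{aa'},
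$$
and put $\mathsf E_{ij}=0$ for $j\ge n$. The Cauchy–Binet formula yields
$$
E_0L^2=\det(I+\mathsf E^T\mathsf E). \tag{15}
$$
We show that $\mathsf E$ converges in Hilbert–Schmidt norm. At most $h$ entries share a given value of $h$.

*Entries with $h>n/2$.* The zeros of $L_a$ lie in $[0,Ca/n]$, and $\varrho_1\cdots\varrho_a\ge a!/p^a$. Thus $|\ell_a|\le C^a$ on any fixed disc. By Cauchy's formula, the divided differences of $\ell_a$ at the $x_i$ are also at most $C^a$.

Newton's interpolation formula then bounds the remainder by $nC^a(x+C)^n$ for $x\ge0$. Since $\int x^ld\omega\le2^l$ for $l\le2n$, we get $|B_{aa'}|\le C^a$. Here $a\le3h$, so $|\mathsf E_{ij}|\le(Ct)^h$. As $t\to0$, these entries are negligible.

*Entries with $h\le n/2$.* Now $n/2\le a'<a<3n/2$. Let $\omega'$ be the Gauss rule of $\omega$ with $2n$ nodes. It is supported in $[0,C]$ and is exact up to degree $4n-1$. Put $g_{a'}(\zeta)=\int\ell_{a'}(x)^2(\zeta-x)^{-1}d\omega'$. Orthogonality gives
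$$
\int\frac{\ell_{a'}(x)}{\zeta-x}\,d\omega'=\frac{g_{a'}(\zeta)}{\ell_{a'}(\zeta)} .
$$
By Hermite's interpolation formula, $\ell_a(x)$ minus its remainder equals
$$
\frac1{2\pi\mathrm i}\oint\frac{\ell_a(z)}{\Pi(z)}\,\frac{\Pi(x)}{z-x}\,dz .
$$
Represent $\Pi(x)/(z-x)$ by Cauchy's formula on a smaller circle, and integrate against $\ell_{a'}\,d\omega'$. Since $\ell_a$ and $\ell_{a'}$ are orthogonal,
$$
B_{aa'}=-\frac1{(2\pi\mathrm i)^2}\oint_{|z|=2\delta/t}\oint_{|\zeta|=\delta/t}\frac{\ell_a(z)}{\Pi(z)}\,\frac{\Pi(\zeta)}{\ell_{a'}(\zeta)}\,\frac{g_{a'}(\zeta)}{z-\zeta}\,d\zeta\,dz \tag{16}
$$
for any fixed $\delta>0$ and all large $n$.

We estimate the factors in (16). The $l$th power sum of the zeros of $L_n$ is the trace of the $l$th power of the truncated Jacobi matrix. It differs by $O(1)$ boundary terms from
$$
\sum_{a<n}\int x^l\ell_a^2\,d\omega=E\operatorname{Tr}(GG^\dagger/p)^l=n\int x^ld\mu_n+O(1),
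$$
where the last equality is Wick's formula. Therefore (9) implies
$$
\log\frac{L_n(z/t)}{\Pi(z/t)}\to f(z):=\sum_{l=1}^k\frac{y_l}{lz^l}\quad\text{uniformly for }|z|\ge\delta .
$$
Indeed, the terms of order above $k$ total at most $2n\sum_{l>k}(Ct/\delta)^l$, which tends to zero.

On the contours, the three-term recurrence gives $L_{l+1}(z)/L_l(z)=z(1+O(t/\delta))$, uniformly for $l\le2n$. Also $\zeta g_{a'}(\zeta)=1+O(t/\delta)$. Finally, $(\varrho_{a'+1}\cdots\varrho_a)^{-1}$ is at most $C^h$ and tends to $c^{-h/2}$ for fixed $i,j$.

After rescaling the contours by $t$, these estimates give $|\mathsf E_{ij}|\le C_\delta(C\delta)^h$, with $C$ independent of $\delta$. They also give
$$
\mathsf E_{ij}\to-\frac{c^{-h/2}}{(2\pi\mathrm i)^2}\oint_{|z|=2\delta}\oint_{|\zeta|=\delta}\frac{z^i\zeta^je^{f(z)-f(\zeta)}}{z-\zeta}\,d\zeta\,dz. \tag{17}
$$
Choosing $\delta$ with $C\delta<1$ proves Hilbert–Schmidt convergence by dominated convergence.

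*Evaluation of the limit.* Specialize the ring of symmetric functions by sending the $l$th power sum to $y_l$ for $l\le k$, and to zero for $l>k$. Let $\mathsf h_l,\mathsf e_l,\mathsf s_\nu$ be the complete, elementary, and Schur functions. Then $e^{f(z)}=\sum\mathsf h_lz^{-l}$ and $e^{-f(\zeta)}=\sum(-1)^l\mathsf e_l\zeta^{-l}$. Expanding $1/(z-\zeta)$ shows that the limit in (17) is
$$
(-1)^jc^{-h/2}\sum_{l=0}^i(-1)^l\mathsf h_{i-l}\,\mathsf e_{j+1+l}=(-1)^jc^{-h/2}\,\mathsf s_{(i+1,1^j)} .
$$
The determinant (15) is continuous in Hilbert–Schmidt norm and equals the sum of the squares of all minors of $\mathsf E$. By Giambelli's formula and the Cauchy identity [22, Ch. I], its limit is
$$
\sum_\nu c^{-|\nu|}\mathsf s_\nu^2=\exp\sum_{l=1}^k\frac{y_l^2}{lc^l}=e^D. \qquad∎
$$

## Appendix C. Proof of Theorem 4

Take $\gamma=1$. Under $H_0$, the density of the $\beta_i$ is proportional to
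$$
\prod_i\beta_i^{p-n}(1-\beta_i)^{K_S-N}\prod_{i<j}(\beta_i-\beta_j)^2 .
$$
Under $H_1$ it is multiplied by [23]
$$
e^{-\operatorname{Tr}\Omega}\sum_\nu\frac{[K]_\nu}{[n]_\nu[p]_\nu}\,\mathsf s_\nu(\Omega)\,\mathsf s_\nu(\beta),\qquad[a]_\nu=\prod_{(i,j)\in\nu}(a+j-i), \tag{18}
$$
where $\nu$ has at most $n$ parts. Put $\mathsf p_l=\sum_i\beta_i^l$ and $\mathcal E(f)=E_0[(\phi-P_{fa})f]$.

Replacing $\gamma=1$ by $\gamma=1+t$ multiplies the null density by $(1+t)^{np}\prod_i(1+t\beta_i)^{-K}$ and leaves $P_{fa}$ unchanged. Expansion in $t$ gives
$$
\mathcal E(1)=\mathcal E(\mathsf p_1)=0,\qquad\mathcal E(\mathsf p_1^2)=-\mathcal E(\mathsf p_2)/K. \tag{19}
$$
The Schur functions of degree two are $(\mathsf p_1^2\pm\mathsf p_2)/2$. Substituting (19) into (18) gives the stated expansion, with
$$
C_\phi=\frac{(K^2-1)(np+1)}{2np(n^2-1)(p^2-1)}\,\mathcal E(\mathsf p_2).
$$

It remains to show that $\mathcal E(\mathsf p_2)>0$ for the GLRT. Let $u_i=\log\sigma_i^2$, and let $\gamma_0,\gamma_1$ be the two minimizers in $\Lambda$. They solve
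$$
\sum_{i=1}^n\frac{\gamma_0\sigma_i^2}{1+\gamma_0\sigma_i^2}=\sum_{i=r+1}^n\frac{\gamma_1\sigma_i^2}{1+\gamma_1\sigma_i^2}=\frac{NK_P}K,
$$
so $\gamma_1>\gamma_0$. The derivatives
$$
\frac{\partial\Lambda}{\partial u_i}=\frac{\gamma_0\sigma_i^2}{1+\gamma_0\sigma_i^2}-\mathbf 1_{\{i>r\}}\frac{\gamma_1\sigma_i^2}{1+\gamma_1\sigma_i^2}
$$
are therefore positive for $i\le r$, negative for $i>r$, and sum to zero.

Consider the flow $\dot u_i=\beta_i$, which preserves the connected region $u_1>\dots>u_n$. Along it,
$$
\dot\Lambda=\sum_i(\beta_i-\beta_r)\,\frac{\partial\Lambda}{\partial u_i}>0 .
$$
No trajectory leaves the rejection region. Since $0<P_{fa}<1$, that region has a boundary point with distinct coordinates. There the density is positive and the flow crosses the boundary transversally. The rejection probability of the transported null law thus increases by at least a positive constant times $t$ for small times $t>0$.

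Let $f_0$ be the null density of $u$. Direct differentiation gives the bounded function
$$
\frac1{f_0}\sum_i\frac{\partial(\beta_if_0)}{\partial u_i}=(n+p)\,\mathsf p_1-K\mathsf p_2-\mathsf p_1^2,
$$
which has mean zero. By the continuity equation and (19), the derivative of the rejection probability at $t=0$ is
$$
\mathcal E(K\mathsf p_2+\mathsf p_1^2)=(K-1/K)\,\mathcal E(\mathsf p_2).
$$
Hence $\mathcal E(\mathsf p_2)>0$. ∎
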